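\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{{\cal X}}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\LZ}{\rho_{\rm LZ}}

\title{The Work--Speed Trade--off of One--Tape Brownian Computers\\ Fueled by Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
We ask how much work a Brownian computer can extract from an individual sequence $x$ over an alphabet of size $\alpha$, and how fast. The computer is a single finite--state head that moves both ways along one tape and rewrites it, by thermal jumps whose fixed rates obey local detailed balance. It has no clock, and nothing pulls the tape. We prove that at a speed of $v\in(0,1)$ cells per jump attempt, the supremum of the work per symbol that can be sustained with probability one is exactly
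\[
kT\Bigl[\ln\alpha-\bar H(x)-\ln\frac{1+v}{1-v}\Bigr],
\]
where $\bar H(x)$ is the finite--state entropy rate of $x$. It is approached by machines that do not depend on $x$. Thus, at nonzero speed, using the tape as a computer memory gains nothing over finite--state compression. Moreover, a machine that reads $N$ symbols in time $o(N\ln^2N)$ cannot asymptotically beat the bound set by the Lempel--Ziv complexity, and both time scales, $N$ and $N\ln^2N$, are sharp. These converses follow from a second law for single trajectories. Finally, for machines with rational jump probabilities and unlimited time, sustained work obeys the Kolmogorov--complexity bound with an extra charge for the logarithm of the time, and there is a computable sequence from which no such machine sustains positive work per symbol.
\end{abstract}

\section{Introduction}

How much work can be drawn from a heat bath at temperature $T$ by randomizing a given deterministic sequence $x=(x_1,x_2,\ldots)$ over an alphabet of size $\alpha$? There are two known answers. Bennett \cite{Bennett82} and Zurek \cite{Zurek89} let the demon be a universal computer, and arrived at $kT[N\ln\alpha-K(x^N)]$ for the first $N$ symbols, where $K$ is the Kolmogorov complexity in nats and $k$ is Boltzmann's constant. Merhav \cite{Merhav26} let the demon be a cascade of finite--state ratchets of the kind introduced by Mandal and Jarzynski \cite{MJ12}, and proved that the value is $kT[\ln\alpha-\bar H(x)]$ per symbol, where $\bar H(x)$ is the limit of the normalized empirical block entropies. The two answers can be as far apart as possible: a computable normal sequence is perfect fuel by the first and worthless by the second.

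Neither answer charges for time. The computer runs for as long as it needs, and the ratchets relax for as long as they need; the relation between work and power is left open in \cite{Merhav26}. Furthermore, the tape of a ratchet is advanced from outside, in one direction and at prescribed instants. A ratchet never sees a cell twice, so it cannot use the tape as a memory, and the finite--state character of the second answer is built into the model.

Here we remove the clock and the one--way restriction, and we charge for time. Our engine is a Brownian computer: a single finite--state head on a single tape, which moves in both directions and rewrites the cells that it crosses. Every jump can be undone by the bath, and the rates are fixed. Time $t$ is counted in jump attempts. Let $R_t$ be the number of symbols of $x$ reached by time $t$, and let $W_t$ be the work in units of $kT$. We call $\liminf_tW_t/R_t$ the \emph{sustained} work per symbol. We prove the following.
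\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A second law for single trajectories (Theorem~\ref{thm:law}). With high probability, $W_t$ is at most the increase of the empirical entropy of the tape, measured in windows of length of order $L$, minus a friction term, plus $O(t/L^2)$. This holds for all $L$ up to a constant times $\ln t$.
\item The exact work--speed trade--off (Theorem~\ref{thm:cap}). For every $x$ and every speed $v\in(0,1)$, the supremum of the work per symbol that is sustained with probability one is $\ln\alpha-\bar H(x)-\ln\frac{1+v}{1-v}$. One sequence of engines, with growing numbers of states, approaches it for all $x$. The maximal power follows (Corollary~\ref{cor:power}).
\item The reach of the Lempel--Ziv (LZ) bound (Theorem~\ref{thm:lz}). As long as $t=o(R_t\ln^2R_t)$, the work per symbol is asymptotically at most $\ln\alpha$ minus the LZ complexity of the prefix reached.
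\item Sharpness (Theorem~\ref{thm:sharp}). With any superlinear time allowance, nearly $\ln\alpha$ per symbol can be extracted from some sequences with $\bar H(x)$ close to $\ln\alpha$. With $t=O(R_t\ln^2R_t)$, the same is true for some sequences whose LZ complexity is close to $\ln\alpha$.
\item Unlimited time (Theorem~\ref{thm:zero}). For engines with rational jump probabilities, positive sustained work obeys the Bennett--Zurek bound with the logarithm of the time added to the complexity. There is a computable sequence from which no such engine sustains positive work per symbol, however slowly it runs.
\end{enumerate}
The quantity found in \cite{Merhav26} is therefore not an artifact of one--way ratchets. For one--tape Brownian computers, it is forced by the requirement of nonzero speed.

Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions and the model. The converse is derived in Section~\ref{sec:conv}, the universal engines in Section~\ref{sec:ach}, and the trade--off in Section~\ref{sec:cap}. Section~\ref{sec:slow} treats vanishing speed and Section~\ref{sec:zero} unlimited time. Section~\ref{sec:disc} is a discussion, and three appendices contain auxiliary lemmas.

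\subsection{Related work}

\paragraph{Information engines.} The LZ complexity entered the thermodynamics of ratchets in \cite{Merhav15}. From \cite{Merhav26} we take the question, the quantity $\bar H(x)$, and the idea of turning a universal code into an energy landscape. Barato and Seifert \cite{BS13} (see also \cite{BS14}) introduced a demon whose tape moves in both directions, and analyzed its power for memoryless random tapes. The backward step of our universal engine, which redraws the input from a fixed distribution, is in the same spirit. Our main concern is the converse, which must cover all heads and all uses that they can make of the cells already visited.

\paragraph{Brownian computers and algorithmic bounds.} Brownian computers are due to Bennett \cite{Bennett82}. Norton \cite{Norton13} and Strasberg et al.\ \cite{SCSB15} showed that diffusion along a computation path produces an entropy that is logarithmic in its length. Li and Vit\'anyi \cite{LV96} traded time for energy in deterministic reversible computers, using time--bounded complexities, and further algorithmic bounds appear in \cite{BW19,KW20}. The combination of description length and logarithm of time in Theorem~\ref{thm:zero} resembles Levin's complexity \cite{Levin84}.

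\paragraph{One--tape machines.} Deterministic one--tape Turing machines recognize only regular languages in linear time \cite{Hennie65}, and even in time $o(N\ln N)$ \cite{Trakhtenbrot64,Hartmanis68}. Carton and Heiber \cite{CH15} showed that two--way finite transducers, whose input is read--only, cannot compress normal sequences. Theorems~\ref{thm:cap} and~\ref{thm:lz} are thermodynamic relatives of these results. Our proof does not use crossing sequences, and the second logarithm in $N\ln^2N$ comes from detailed balance.

\paragraph{Locality and speed.} Chiba et al.\ \cite{CYHS26} and Hokkyo and Ueda \cite{HU26} bounded the mean work that finite--time short--range unitary control can extract from a quantum lattice system. The bounds of \cite{HU26} are in terms of local entropies, the range of usable correlations grows linearly with the control time, and their example of correlated pairs at a fixed separation is related to our sequences in Section~\ref{sec:slow}. Here there is no external control, the bounds hold on single trajectories, and the range grows like the square root of the time per cell. Our treatment of the window boundaries adapts the free--energy method of Holley \cite{Holley71} and Holley and Stroock \cite{HS77} to the empirical measure of one trajectory. The friction term has the form of known speed limits for Markov jump processes, e.g., \cite{LLKP22}.

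\section{Notation and Preliminaries}\label{sec:prelim}

The alphabet is $\X=\{0,1,\ldots,\alpha-1\}$, with $\alpha\ge2$. We write $x_i^j=(x_i,\ldots,x_j)$ and $x^N=x_1^N$. The length of a word $u$ is $|u|$, and the empty word is $\varnothing$. Entropies and complexities are in nats, and ``a.s.'' means with probability one.

\paragraph{Empirical entropies.} Regard a finite word $y$ as written on a circle. Let $\hat P_\ell[y]$ be the empirical distribution of its $|y|$ windows of length $\ell$, and let
\begin{equation}
\hat H_\ell(y)=H(\hat P_\ell[y]),\qquad \hat h_\ell(y)=\frac{\hat H_\ell(y)}\ell .
\end{equation}
These distributions are the marginals of a stationary process. Hence $\hat h_\ell(y)$ is non--increasing in $\ell$, and $\hat H_\ell(y)-\hat H_{\ell-1}(y)\le\hat h_\ell(y)$. The finite--state entropy rate of $x$ is
\begin{equation}
\bar H(x)=\inf_{\ell}\ \limsup_{N\to\infty}\hat h_\ell(x^N).
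\end{equation}
By \cite[Proposition~2]{Merhav26}, this equals the quantity defined there with aligned blocks.

\paragraph{LZ complexity.} The incremental parsing \cite{ZL78} cuts $x^N$ into $c=c(x^N)$ phrases, each being the shortest word that is not an earlier phrase (the last one may be incomplete). Every nonempty proper prefix of a phrase is an earlier phrase, and $c=O(N/\ln N)$. The LZ complexity is $\LZ(x^N)=(c\ln c)/N$. We use two known facts. The first is Ziv's inequality, whose proof is recalled in Appendix~\ref{app:ent}: uniformly in $x$ and $\ell$,
\begin{equation}\label{eq:ziv}
\hat h_\ell(x^N)\ge\LZ(x^N)-O\Bigl(\frac{\ell+\ln\ln N}{\ln N}\Bigr).
\end{equation}
The second is that there are strictly positive distributions $Q_m$ on $\X^m$, $m=1,2,\ldots$, such that for every $x$,
\begin{equation}\label{eq:code}
\limsup_{m\to\infty}\ \limsup_{J\to\infty}\ \frac1{Jm}\sum_{i=0}^{J-1}\ln\frac1{Q_m(\bx_i)}\le\bar H(x),\qquad \bx_i=x_{im+1}^{im+m}.
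\end{equation}
One may take the normalized LZ78 code \cite[Section~5.4 and Proposition~2]{Merhav26}.

\section{System Model}\label{sec:model}

\paragraph{Engines.} The cells of the tape are indexed by the integers, and each holds a symbol of $\X$. The head sits between two cells; position $Z$ means between cells $Z$ and $Z+1$. An \emph{engine} consists of $s<\infty$ head states, an initial state, and a finite set of \emph{reactions}
\begin{equation}\label{eq:reaction}
r:\quad \sigma\,a\ \rightleftharpoons\ b\,\sigma',
\end{equation}
where $\sigma,\sigma'$ are states and $a,b\in\X$. Each reaction has two jump probabilities $p_r^+,p_r^->0$. A head in state $\sigma$ with $a$ on its right crosses that cell, writes $b$ and enters $\sigma'$, with probability $p_r^+$. A head in state $\sigma'$ with $b$ on its left performs the reverse jump with probability $p_r^-$. For every state and every pair of neighboring symbols, the probabilities of the available jumps sum to at most one, and with the remaining probability nothing happens. Whenever $r$ appears in a formula, $\sigma,a,b,\sigma'$ denote its components.

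Physically, this is a Markov jump process with rates $\nu p_r^\pm$, where $\nu$ bounds the escape rates. Such a process is generated by attempts at the points of a Poisson process of rate $\nu$. We let $t=0,1,2,\ldots$ count the attempts, so the physical time is a.s.\ $(1+o(1))t/\nu$.

\paragraph{Work.} Each jump takes energy from the bath and delivers it to a work reservoir. By local detailed balance, a rightward jump of $r$ performs the work
\begin{equation}\label{eq:ldb}
w_r=\ln\frac{p_r^-}{p_r^+}
\end{equation}
in units of $kT$, and a leftward jump performs $-w_r$. The total work up to time $t$ is $W_t$. (Internal energies of the head states would change $W_t$ only by a bounded amount.)

\paragraph{The tape.} The head starts at $Z_0=0$. Cells $1,2,\ldots$ carry $x$. Cells $0,-1,\ldots$ are in equilibrium, i.e., independent and uniform, so they are available as workspace but are not fuel. We write
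\begin{equation}
R_t=\max_{i\le t}Z_i,\qquad M_t=R_t-\min_{i\le t}Z_i
\end{equation}
for the number of symbols of $x$ crossed and the total number of cells crossed.

\begin{Definition}[Work capacity at speed $v$]
For $0<v<1$, $C(x;v)$ is the supremum of the numbers $w$ for which some engine satisfies
\begin{equation}
\liminf_{t\to\infty}\frac{R_t}t\ge v\quad\text{and}\quad\liminf_{t\to\infty}\frac{W_t}{R_t}\ge w\qquad\text{a.s.}
\end{equation}
\end{Definition}

The engine may be designed for $x$, with any finite number of states and arbitrary real jump probabilities. It is not a finite--state device, since it can store unboundedly much information on the tape and come back for it.

\section{The Converse Bound}\label{sec:conv}

The tape is deterministic and the head may revisit it at will, so there is neither an input distribution nor a division into cycles. We build both the entropy and the dissipation from the statistics of one trajectory. Fix an engine, an arbitrary deterministic content of all the cells, a large $t$, and an integer $L\ge1$ with
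\begin{equation}\label{eq:L}
\alpha^{8L}\le t .
\end{equation}
In this section, the constants in $O(\cdot)$ depend only on the engine.

\subsection{Empirical currents and dissipation}

Choose $t_1\le t_2\le t$ with $|Z_{t_2}-Z_{t_1}|=M_t$. Attach to the state at time $i$ a flag, equal to $1$ if $t_1\le i<t_2$ and to $0$ otherwise. Attribute the jump from time $i$ to time $i+1$ to a copy of its reaction that carries the flag of time $i$. Until the end of the derivation, $\sigma$ ranges over the $2s$ flagged states and $r$ over the flagged reactions. The flag prevents an advance of the head from being cancelled by a later return.

For words $u,u'$, say that the configuration reads $u\sigma u'$ if the head is in state $\sigma$, with $u$ immediately on its left and $u'$ immediately on its right. Let
\begin{equation}
n(u\sigma u')=\#\{0\le i<t:\ \text{the configuration at time $i$ reads }u\sigma u'\}+\frac1{2s\,\alpha^{|u|+|u'|}} .
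\end{equation}
These numbers are positive and consistent under summation over an outermost symbol, and for given $|u|,|u'|$ they sum to $t+1$. The fluxes of $r$ in the context $(u,u')$ are
\begin{equation}
F_r^+(u,u')=p_r^+\,n(u\sigma au'),\qquad F_r^-(u,u')=p_r^-\,n(ub\sigma'u').
\end{equation}
Let $J_r(u,u')$ be the number of jumps $u\sigma au'\to ub\sigma'u'$ of $r$ up to time $t$, minus the number of reverse jumps.

For an unflagged reaction and a fixed context, the net count up to time $i$, minus the sum of the conditional expectations of its increments, is a martingale with increments bounded by $2$. By Azuma's maximal inequality, its absolute value stays below $\sqrt t\ln t$ for all $i\le t$, except with probability at most $2e^{-(\ln t)^2/8}$. There are $O(t)$ contexts with $\alpha^{4(|u|+|u'|)}\le t$. Evaluating the martingales at $t_1$, $t_2$ and $t$, we see that for large $t$, with probability at least $1-t^{-2}$,
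\begin{equation}\label{eq:conc}
J_r(u,u')=F_r^+(u,u')-F_r^-(u,u')+O(\sqrt t\ln t)
\end{equation}
for all flagged reactions and all these contexts. The rest of the derivation is deterministic, and holds on this event for all $L$ that satisfy \eqref{eq:L}.

Define the dissipation visible in contexts of given lengths, and in a window of $\ell$ cells, by
\begin{equation}
\Sigma_{i,j}=\sum_r\sum_{|u|=i,\,|u'|=j}\bigl[F_r^+(u,u')-F_r^-(u,u')\bigr]\ln\frac{F_r^+(u,u')}{F_r^-(u,u')},\qquad S_\ell=\sum_{i+j=\ell-1}\Sigma_{i,j}.
\end{equation}
Every term is nonnegative, and by the log--sum inequality, $\Sigma_{i,j}$ is non--decreasing in $i$ and in $j$. Therefore $S_{\ell+1}=\Sigma_{\ell,0}+\sum_{i<\ell}\Sigma_{i,\ell-i}\ge\Sigma_{\ell,0}+S_\ell$, and likewise with $\Sigma_{0,\ell}$, so that
\begin{equation}\label{eq:incr}
\Sigma_{\ell,0}+\Sigma_{0,\ell}\le2(S_{\ell+1}-S_\ell).
\end{equation}

Next, let $F^\pm$ be the sum of $F_r^\pm(\varnothing,\varnothing)$ over the reactions with flag $1$. Since the jump probabilities sum to at most one, $F^++F^-\le t+1$. By \eqref{eq:conc}, $|F^+-F^-|=M_t+O(\sqrt t\ln t)$. The log--sum inequality gives $\Sigma_{0,0}\ge(F^+-F^-)\ln(F^+/F^-)$, and hence, for large $t$,
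\begin{equation}\label{eq:friction}
\frac{S_\ell}\ell\ge\Sigma_{0,0}\ge\psi_t(M_t),\qquad\text{where}\quad\psi_t(M)=d\ln\frac{t+d}{t-d},\quad d=\max\{M-t^{2/3},0\}.
\end{equation}

\subsection{Entropy balance in sliding windows}

Let $I$ be the interval of crossed cells, extended by $2L$ cells on each side, so that $|I|=M_t+4L$. Let $Y_0$ and $Y_t$ be its contents at times $0$ and $t$. Fix $\ell$ with $L\le\ell<2L$, and for $y\in\X^\ell$ define
\begin{equation}\label{eq:nbar}
\bar n(y)=(t+1)\hat P_\ell[Y_t](y)+\sum_\sigma\bigl[n(y\sigma)+n(\sigma y)\bigr],
\end{equation}
so that $\sum_y\bar n(y)=3(t+1)$. Also define the nonnegative numbers
\begin{equation}
G(y\sigma)=\ln\frac{\bar n(y)}{n(y\sigma)},\qquad G(\sigma y)=\ln\frac{\bar n(y)}{n(\sigma y)}.
\end{equation}

We assign a potential to each of the $|I|$ cyclic windows of length $\ell$ in $I$. If the head is inside the window or at one of its two ends, and the window reads $u\sigma u'$, its potential is $\ln n(u\sigma u')$. Otherwise, its potential is $\ln\bar n(y)$, where $y$ is its content. The windows that wrap around never meet the head. Let $\Phi_i$ be the sum of the potentials at time $i$. By \eqref{eq:L}, each potential is $O(\ln t)$.

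\emph{(a) The change caused by one jump.} A rightward jump of $r$ affects the following windows only.
\begin{itemize}
\item Each of the $\ell$ windows that contain the crossed cell changes from $u\sigma au'$ to $ub\sigma'u'$, with $|u|+|u'|=\ell-1$. By \eqref{eq:ldb}, its potential changes by $-w_r-\ln[F_r^+(u,u')/F_r^-(u,u')]$.
\item The head leaves the window $y$ just to the left of that cell. The change is $G(y\sigma)$.
\item The head reaches the window $y'$ just to the right of that cell. The change is $-G(\sigma'y')$.
\end{itemize}
A leftward jump causes the opposite changes, and the at most two changes of the flag contribute $O(L\ln t)$. Thus
\begin{align}
\Phi_t-\Phi_0={}&-\ell W_t-\sum_r\sum_{|u|+|u'|=\ell-1}J_r(u,u')\ln\frac{F_r^+(u,u')}{F_r^-(u,u')}\nonumber\\
&+\sum_r\sum_{y\in\X^\ell}\bigl[J_r(y,\varnothing)G(y\sigma)-J_r(\varnothing,y)G(\sigma'y)\bigr]+O(L\ln t).\label{eq:dphi}
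\end{align}
There are $O(L\alpha^{2L})=O(t^{1/4}\ln t)$ terms, so replacing each $J_r$ by $F_r^+-F_r^-$ costs $O(t^{3/4}\ln^3t)$, by \eqref{eq:conc}. The first double sum then becomes $S_\ell$, and the second becomes
\begin{equation}\label{eq:B}
B_\ell=\sum_r\sum_{y\in\X^\ell}\Bigl\{\bigl[F_r^+(y,\varnothing)-F_r^-(y,\varnothing)\bigr]G(y\sigma)+\bigl[F_r^-(\varnothing,y)-F_r^+(\varnothing,y)\bigr]G(\sigma'y)\Bigr\}.
\end{equation}

\emph{(b) The initial and final values.} At any time, all but $\ell+1$ windows have the potential $\ln\bar n(y)$. Since $\bar n/[3(t+1)]$ is a probability distribution, the nonnegativity of the divergence gives
\[
\Phi_0\le|I|\bigl[\ln(3(t+1))-\hat H_\ell(Y_0)\bigr]+O(L\ln t).
\]
The first term of \eqref{eq:nbar} gives $\Phi_t\ge|I|[\ln(t+1)-\hat H_\ell(Y_t)]-O(L\ln t)$.

Combining (a) and (b), we obtain the balance
\begin{equation}\label{eq:balance}
\ell W_t+S_\ell\le|I|\bigl[\hat H_\ell(Y_t)-\hat H_\ell(Y_0)+\ln3\bigr]+B_\ell+O(t^{3/4}\ln^3t).
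\end{equation}

\subsection{Transport of information is paid for by dissipation}

The term $B_\ell$ accounts for the information that the head carries into and out of the windows. This is the only place where computation could help, and we show that for a suitable $\ell$ it is absorbed by $S_\ell$. Let $\Gamma=3(t+1)\ln^2(9s)$.

\begin{Lemma}\label{lem:B}
For every $\eta\in(0,1]$, there is an $\ell$ with $L\le\ell<2L$ such that
\begin{equation}
B_\ell\le\frac\eta2S_\ell+\frac{6\Gamma}{\eta L}.
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: a second moment.} Let $z_1,\ldots,z_{4s}>0$ have sum at most $1$, and write $\ln^+=\max\{\ln,0\}$. We have $\ln(1/z)\le\ln(4s)+\ln^+\frac1{4sz}$ and $z(\ln^+\frac1{4sz})^2\le\frac1{4s}\cdot\frac4{e^2}$. By Minkowski's inequality, $\sum_iz_i\ln^2z_i\le[\ln(4s)+2/e]^2\le\ln^2(9s)$. Apply this, for each $y$, to the $4s$ ratios $n(y\sigma)/\bar n(y)$ and $n(\sigma y)/\bar n(y)$. Multiplying by $\bar n(y)$ and summing over $y$,
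\begin{equation}\label{eq:moment}
\sum_{y,\sigma}\bigl[n(y\sigma)G(y\sigma)^2+n(\sigma y)G(\sigma y)^2\bigr]\le\Gamma.
\end{equation}

\emph{Step 2: two bounds on $B_\ell$.} Each term of \eqref{eq:B} has the form $(f-f')G$, with $f,f'>0$ and $G\ge0$. Since $\ln(f/f')\ge1-f'/f$,
\begin{equation}
(f-f')G\le fG\qquad\text{and}\qquad(f-f')G\le\sqrt{fG^2}\,\sqrt{(f-f')\ln(f/f')}.
\end{equation}
The fluxes $f=F_r^+(y,\varnothing)$ that multiply a given $G(y\sigma)$ sum to at most $n(y\sigma)$. The fluxes $f=F_r^-(\varnothing,y)$ that multiply a given $G(\sigma'y)$ sum to at most $n(\sigma'y)$. The Cauchy--Schwarz inequality, \eqref{eq:moment} and \eqref{eq:incr} now give
\begin{equation}\label{eq:two}
B_\ell\le\sqrt{2(t+1)\Gamma}\le\Gamma,\qquad B_\ell\le\sqrt{\Gamma(\Sigma_{\ell,0}+\Sigma_{0,\ell})}\le\sqrt{2\Gamma(S_{\ell+1}-S_\ell)}.
\end{equation}

\emph{Step 3: the choice of $\ell$.} Let $U_\ell=\eta S_\ell/2+6\Gamma/(\eta L)$, and suppose that $U_\ell<B_\ell$ for all $L\le\ell<2L$. By \eqref{eq:two}, $U_\ell\le\Gamma$ and $U_{\ell+1}\ge U_\ell+\eta U_\ell^2/(4\Gamma)$ for these $\ell$. Hence
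\begin{equation}
\frac1{U_\ell}-\frac1{U_{\ell+1}}\ge\frac{\eta}{4\Gamma+\eta U_\ell}\ge\frac\eta{5\Gamma}.
\end{equation}
Summing gives $1/U_L\ge\eta L/(5\Gamma)$, which contradicts $U_L\ge6\Gamma/(\eta L)$.
\end{proof}

\subsection{The converse theorem}

Take $\ell$ from Lemma~\ref{lem:B}, divide \eqref{eq:balance} by $\ell$, and use \eqref{eq:friction} and the monotonicity of $\hat h_\ell$:
\begin{equation}
W_t\le|I|\bigl[\hat h_L(Y_t)-\hat h_{2L}(Y_0)\bigr]+\frac{|I|\ln3}L-\Bigl(1-\frac\eta2\Bigr)\psi_t(M_t)+\frac{6\Gamma}{\eta L^2}+O(t^{3/4}\ln^3t).
\end{equation}
With $d$ as in \eqref{eq:friction} for $M=M_t$, we have $|I|\le d+O(t^{2/3})$ and $\psi_t(M_t)\ge2d^2/t$. Also,
\[
\frac{d\ln3}L\le\frac{\eta d^2}t+\frac{t\ln^23}{4\eta L^2}\le\frac\eta2\psi_t(M_t)+\frac{t}{\eta L^2}.
\]
Since $L=O(\ln t)$, the error terms are at most $t/L^2$ for large $t$. Collecting the constants, and using $\ln^29>4$, we arrive at the following result.

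\begin{Theorem}[Second law for a single trajectory]\label{thm:law}
For every engine with $s$ states there is a $t^*$ such that for every initial tape and every $t\ge t^*$, with probability at least $1-t^{-2}$,
\begin{equation}\label{eq:law}
W_t\le|I|\bigl[\hat h_L(Y_t)-\hat h_{2L}(Y_0)\bigr]-(1-\eta)\psi_t(M_t)+\frac{19\,t\ln^2(9s)}{\eta L^2}
\end{equation}
for all $\eta\in(0,1]$ and all integers $L\ge1$ with $\alpha^{8L}\le t$. Here $I$ is the interval of crossed cells extended by $2L$ cells on each side, $Y_0$ and $Y_t$ are its initial and final contents, and $\psi_t$ is defined in \eqref{eq:friction}.
\end{Theorem}

Now let the tape be as in Section~\ref{sec:model}, and apply the theorem conditionally on its left half. By the Borel--Cantelli lemma, \eqref{eq:law} holds a.s.\ for all large $t$. We have $\hat h_L(Y_t)\le\ln\alpha$ and $M_t\ge R_t$, and the left half contributes only $O(t^{1/4}\ln t)$ to the entropy term (Lemma~\ref{lem:left} in Appendix~\ref{app:ent}). This gives:

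\begin{Corollary}\label{cor:conv}
For every engine and every $x$, a.s.\ for all large $t$, all $\eta\in(0,1]$ and all $L\ge1$ with $\alpha^{8L}\le t$,
\begin{equation}\label{eq:conv}
W_t\le R_t\bigl[\ln\alpha-\hat h_{2L}(x^{R_t})\bigr]-(1-\eta)\psi_t(R_t)+\frac{20\,t\ln^2(9s)}{\eta L^2},
\end{equation}
where the first term is zero if $R_t=0$.
\end{Corollary}

The last term is negligible per symbol once $L\gg\sqrt{t/R_t}$. Within the range \eqref{eq:L}, a fixed engine that spends $A$ attempts per cell can therefore profit only from structure that is visible in windows of length of order $\sqrt A$.

\section{Universal Achievability}\label{sec:ach}

\subsection{The engine}

Fix $0<v<1$, a block length $m$, and a strictly positive distribution $Q$ on $\X^m$. The states of the engine ${\cal U}[Q,v]$ are pairs $(j,z)$ of a phase $j\in\{0,\ldots,m-1\}$ and a register $z\in\X^m$, and the initial state is $(0,0^m)$. As the head moves, it exchanges the tape symbols with those of the register. When the register holds a whole input block, it is randomized.

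Formally, for a state $(j,z)$ and $a\in\X$, let $z'$ be $z$ with $z_{j+1}$ replaced by $a$. The reactions are
\begin{align}
(j,z)\,a&\rightleftharpoons z_{j+1}\,(j+1,z'),&p^+&=\frac{1+v}2,&p^-&=\frac{1-v}2&&(j<m-1),\label{eq:swap}\\
(m-1,z)\,a&\rightleftharpoons z_m\,(0,y),&p^+&=\frac{1+v}{2\alpha^m},&p^-&=\frac{1-v}2Q(z')&&(y\in\X^m).\label{eq:burn}
\end{align}
In every configuration, the rightward probabilities sum to $(1+v)/2$ and the leftward ones to $(1-v)/2$. Hence $Z_t$ is a simple random walk with drift $v$, whatever the tape, and a.s.\ $Z_t/t\to v$ and $R_t/t\to v$. By \eqref{eq:ldb}, every rightward jump performs the work $-\ln\frac{1+v}{1-v}$, and a rightward jump \eqref{eq:burn} performs the additional work
\begin{equation}
\phi(z')=m\ln\alpha-\ln\frac1{Q(z')}.
\end{equation}

\subsection{Analysis}

A leftward jump \eqref{eq:burn} does not restore the input block, but replaces it by a sample from $Q$. We show that this does no harm.

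Consider block $i$, i.e., cells $im+1,\ldots,im+m$, and define its \emph{pending word} as follows. If the head is at a position $\le im$, it is the content of the block. If the head is at $im+j$, with $0<j<m$, it consists of the first $j$ symbols of the register followed by the last $m-j$ cells of the block. No jump between positions smaller than $im+m$ changes this word, and a rightward crossing of cell $im+m$ has $z'$ equal to it.

Two facts follow. For $i\ge0$, the first rightward crossing of that cell performs the additional work $\phi(\bx_i)$. For every $i$, the additional work of a leftward crossing is cancelled exactly by that of the next rightward crossing. At time $t$, only blocks whose last cell lies between $Z_t$ and $R_t$ can have an uncancelled leftward crossing, and $R_t-Z_t=o(t)$ a.s. We have obtained:

\begin{Lemma}\label{lem:ach}
For every $x$, the engine ${\cal U}[Q,v]$ satisfies, a.s., $R_t/t\to v$ and
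\begin{equation}
\frac{W_t}{R_t}=\ln\alpha-\frac1{R_t}\sum_{i=0}^{\lfloor R_t/m\rfloor-1}\ln\frac1{Q(\bx_i)}-\ln\frac{1+v}{1-v}+o(1).
\end{equation}
\end{Lemma}

No cascade is needed. The back--and--forth motion of one head plays the role of the many stages in \cite{Merhav26}.

\section{The Work Capacity at a Given Speed}\label{sec:cap}

\begin{Theorem}[Work--speed trade--off]\label{thm:cap}
For every sequence $x$ and every $0<v<1$,
\begin{equation}\label{eq:cap}
C(x;v)=\ln\alpha-\bar H(x)-\ln\frac{1+v}{1-v}.
\end{equation}
It is approached, as $m\to\infty$, by the engines ${\cal U}[Q_m,v]$, which do not depend on $x$.
\end{Theorem}

\begin{proof}
\emph{Upper bound.} Suppose that $\liminf_tR_t/t\ge v$. Then $R_t$ runs through all positive integers, and $\liminf_t\psi_t(R_t)/R_t\ge\ln\frac{1+v}{1-v}$. For fixed $L$ and $\eta$, \eqref{eq:conv} gives, a.s.,
\begin{equation}
\liminf_{t\to\infty}\frac{W_t}{R_t}\le\ln\alpha-\limsup_{N\to\infty}\hat h_{2L}(x^N)-(1-\eta)\ln\frac{1+v}{1-v}+\frac{20\ln^2(9s)}{v\eta L^2}.
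\end{equation}
The $\limsup$ is at least $\bar H(x)$. Let $L\to\infty$, and then $\eta\to0$.

\emph{Lower bound.} Combine Lemma~\ref{lem:ach} with \eqref{eq:code}.
\end{proof}

As $v\to0$, $C(x;v)$ tends to the work capacity $C(x)=\ln\alpha-\bar H(x)$ of \cite{Merhav26}. The price of speed is the same for all sequences.

\begin{Corollary}[Maximal power]\label{cor:power}
The supremum of the numbers $P$ for which some engine satisfies $\liminf_tW_t/t\ge P$ a.s.\ is
\begin{equation}\label{eq:power}
\max_{0\le v<1}\ v\Bigl[C(x)-\ln\frac{1+v}{1-v}\Bigr].
\end{equation}
In particular, it is positive if and only if $\bar H(x)<\ln\alpha$.
\end{Corollary}

\begin{proof}
The engines ${\cal U}[Q_m,v]$, together with the engine that has no reactions, give the lower bound. If $R_t$ stays bounded, then \eqref{eq:conv} gives $\limsup_tW_t/t\le0$, since $L$ is arbitrary. Otherwise, apply \eqref{eq:conv} along times at which $\hat h_{2L}(x^{R_t})$ approaches its $\limsup$ and $R_t/t$ converges. This gives
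\[
\liminf_{t\to\infty}\frac{W_t}t\le\sup_{0\le v<1}v\Bigl[C(x)-(1-\eta)\ln\frac{1+v}{1-v}\Bigr]+\frac{20\ln^2(9s)}{\eta L^2}.
\]
Again let $L\to\infty$, and then $\eta\to0$.
\end{proof}

The value \eqref{eq:power} is at most $C(x)^2/8$, and is asymptotic to it for small $C(x)$. For a binary sequence with $\bar H(x)=0$, the best speed is about $0.17$, and the power is about $0.059\,kT$ per attempt.

\section{Engines of Vanishing Speed}\label{sec:slow}

\subsection{The LZ bound holds up to time $o(N\ln^2N)$}

\begin{Theorem}[LZ bound]\label{thm:lz}
For every engine there is a constant $c$ with the following property. For every $x$, a.s., for every $0<a<(8\ln\alpha)^{-3}$ and all sufficiently large $t$ that satisfy $t\le aR_t\ln^2R_t$,
\begin{equation}
\frac{W_t}{R_t}\le\ln\alpha-\LZ(x^{R_t})+c\,a^{1/3}.
\end{equation}
In particular, if $t=o(R_t\ln^2R_t)$, then $W_t/R_t\le\ln\alpha-\LZ(x^{R_t})+o(1)$.
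\end{Theorem}

\begin{proof}
Take $\eta=1$ and $L=\lceil a^{1/3}\ln R_t\rceil$ in \eqref{eq:conv}. Since $R_t\le t$, condition \eqref{eq:L} holds for large $t$. The last term of \eqref{eq:conv} is at most $20\ln^2(9s)a^{1/3}R_t$. By \eqref{eq:ziv}, $\hat h_{2L}(x^{R_t})\ge\LZ(x^{R_t})-O(a^{1/3})$ for large $t$.
\end{proof}

Beyond their respective time scales, the bounds of Theorems~\ref{thm:cap} and~\ref{thm:lz} fail by nearly the full amount $\ln\alpha$.

\begin{Theorem}[Sharpness]\label{thm:sharp}
For every $\epsilon>0$ there is an engine with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every function $A(N)\to\infty$, there is an $x$ with $\bar H(x)\ge\ln\alpha-\epsilon$ on which, a.s., $t\le R_tA(R_t)$ for all large $t$ and $\liminf_tW_t/R_t\ge\ln\alpha-\epsilon$.
\item There is an $x$ with $\liminf_N\LZ(x^N)\ge\ln\alpha-\epsilon$ on which, a.s., $t=O(R_t\ln^2R_t)$ and $\liminf_tW_t/R_t\ge\ln\alpha-\epsilon$.
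\end{enumerate}
\end{Theorem}

The rest of this section is the proof. The sequence nearly repeats itself at a slowly growing lag $n$, and the head shuttles between the two copies. It does so by unbiased diffusion, which costs no work and takes time of order $n^2$.

\subsection{The sequence}\label{sec:seq}

Fix $m\ge8$, and divide the cells $1,2,\ldots$ into \emph{slots} $0,1,2,\ldots$ of $m$ cells each. Write a slot as $(g,\mu,d)$. Its first two cells hold a growth bit $g$ and a mark bit $\mu$, and the others hold a data word $d\in\D=\X^{m-2}$. We regard $\D$ as a group under addition modulo $\alpha$.

Let $n_1,n_2,\ldots$ be integers with $n_1=1$, $n_{i+1}-n_i\in\{0,1\}$, $n_i\to\infty$ and $n_i\le1+\ln i$. Set $n_0=g_0=0$ and $g_i=n_i-n_{i-1}$. Slot $i$ of $x$ is $(g_i,0,d_i)$, where the data are drawn at random as follows. If $i=0$ or $g_i=1$, then $d_i$ is \emph{fresh}, i.e., uniform and independent of the past. For any other $i$, it is fresh with probability $1/m$, independently of the past, and otherwise $d_i=d_{i-n_i}$. For these other slots, the differences $d_{i-n_i}-d_i$ are i.i.d.\ with the distribution
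\begin{equation}
Q=\Bigl(1-\frac1m\Bigr)\cdot(\text{point mass at }0)+\frac1m\cdot(\text{uniform on }\D),
\end{equation}
whose entropy satisfies $H(Q)\le\ln2+\frac1m\ln|\D|$.

\subsection{The shuttle engine}

We first give rules in which the head crosses a whole slot. They hold for all $g\in\{0,1\}$ and $d,f,y\in\D$, and the initial state is $\mathsf S$.
\[
\begin{array}{rrcll}
1.&\mathsf S\,(0,0,d)&\to&(0,0,d)\,\mathsf A&\text{start}\\
2.&\mathsf A\,(1,0,d)&\to&(1,1,d)\,\mathsf A&\text{increase the lag}\\
3.&\mathsf A\,(0,0,d)&\to&(0,0,0)\,\mathsf B_d&\text{pick up }d\\
4.&(0,0,0)\,\mathsf B_d&\to&\mathsf C_d\,(0,0,0)&\text{turn left}\\
5.&(g,1,f)\,\mathsf C_d&\to&\mathsf C_d\,(g,1,f)&\text{cross the marked slots}\\
6.&(g,0,f)\,\mathsf C_d&\to&\mathsf D_d\,(g,0,f)&\text{find their left end}\\
7.&\mathsf D_d\,(g,0,f)&\to&(g,0,f)\,\mathsf E_d&\text{turn right}\\
8.&\mathsf E_d\,(g,1,f)&\to&(g,0,y)\,\mathsf F_d&\text{power stroke}\\
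9.&\mathsf F_d\,(g,1,f)&\to&(g,1,f)\,\mathsf F_d&\text{come back}\\
10.&\mathsf F_d\,(0,0,0)&\to&(0,1,d)\,\mathsf A&\text{put }d\text{ down and mark}
\end{array}
\]
Run forward on $x$, these rules treat one slot per round. By induction, after round $i$ the marked slots are $i-n_i+1,\ldots,i$, and the head is just to their right, in state $\mathsf A$. A round with $g_i=1$ uses rule 2. A round $i\ge1$ with $g_i=0$ uses rules 3--10, and its stroke randomizes slot $i-n_i$, with $f=d_{i-n_i}$ and $d=d_i$.

\emph{Reduction to reactions.} Each rule is carried out by $3m$ jumps, in three passes over the slot. In the first pass, the head moves the content of the slot into an internal buffer, leaving zeros. In the second, it comes back over these zeros; the first jump of this pass replaces the old state and the content read by the new state and the content to be written. In the third, it empties the buffer into the slot. The intermediate states record the pass, the position in the slot, the buffer, and the (old or new) state from the table. We call these jumps \emph{forward} and their reverses \emph{backward}, whichever way the head moves.

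In the table, each state is left in only one direction and entered from only one direction. The old state and the slot read determine the rule and its outcome, except for $y$ in rule 8. The new state and the slot written determine the rule and its input, except for $f$ in rule 8. Hence every configuration has at most one forward and at most one backward jump, except at the replacing jump of rule 8, which from now on we call the stroke. We give the stroke the probabilities
\begin{equation}
\frac1{2|\D|}\ \text{ forward, for each }y,\qquad\frac{Q(f-d)}{2e}\ \text{ backward, for each }f,
\end{equation}
and every other jump the probability $1/2$. This defines an engine. By \eqref{eq:ldb}, only strokes perform work, and a forward stroke performs $\ln|\D|+\ln Q(f-d)-1$.

\subsection{Analysis}

Say that a configuration is at \emph{stage} $i$ if it agrees with the one reached by $i$ forward jumps, except for the values of the data words. The rules only move data words around or redraw them, and the choice of a rule never depends on their values. So forward jumps increase the stage by one and backward jumps decrease it by one. The stage is thus a birth--death chain. It goes up with probability $1/2$. It goes down with probability $1/(2e)$ immediately above a stroke, never at stage $0$, and with probability $1/2$ elsewhere.

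Let \emph{level} $j$ consist of the stages preceded by exactly $j$ strokes. The $j$--th stroke occurs in round $i(j)=j+O(\ln j)$. Level $j$ has at most $\lambda_j=c_mn_{i(j+1)}$ stages, where $c_m$ depends only on $m$. Let $j(t)$ be the highest level reached by time $t$. By Lemma~\ref{lem:walk} in Appendix~\ref{app:walk}, a.s.\ $j(t)\to\infty$, $t=O(j(t)\lambda_{j(t)}^2)$, and the current level is eventually at least $j(t)-\sqrt{j(t)}$. Since $R_t=(1+o(1))mj(t)$,
\begin{equation}\label{eq:time}
t=O\bigl(R_t\,n_{R_t}^2\bigr)\qquad\text{a.s.}
\end{equation}

The stroke of round $i$ involves the data of slots $i-n_i$ and $i$, and earlier strokes change only slots before $i-n_i$. So its first forward execution sees the original data, and each backward execution is cancelled by the next forward one. As in Section~\ref{sec:ach}, $W_t$ is therefore the work of the first executions of the first $j(t)$ strokes, up to $O(\sqrt{j(t)})$. By the law of large numbers, for almost every $x$, a.s.,
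\begin{equation}\label{eq:shuttle}
\lim_{t\to\infty}\frac{W_t}{R_t}=\frac{\ln|\D|-H(Q)-1}m\ge\ln\alpha-\frac{3\ln\alpha+2}m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $m\ge8$ with $(3\ln\alpha+2)/m\le\epsilon$. For (a), let $n_i$ grow so slowly that $n_N^2=o(A(N))$. For (b), let $n_i=1+\lfloor\ln i\rfloor$. The claims on time and work are \eqref{eq:time} and \eqref{eq:shuttle}. By Lemma~\ref{lem:incomp} in Appendix~\ref{app:incomp}, the claims on $\bar H(x)$ and $\LZ$ hold for almost every $x$ as well. Fix any $x$ that has all these properties.
\end{proof}

\section{Unlimited Time}\label{sec:zero}

One might expect that, with no constraint on time, a Brownian computer can sustain the Bennett--Zurek value. We show that this is false in general. The reason is that an engine that thinks for too long gives its work back.

\subsection{A Kraft inequality summed over time}

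For integers $t\ge t_0\ge1$, let ${\cal G}_t$ be the event that $W_i\ge1$ for all $t_0\le i\le t$. The next lemma is a counterpart of the Kraft inequality for work in \cite{Merhav26}, in which all the times share a single budget. Its proof combines path reversal \cite{Crooks98} with the duality of ladder epochs for random walks \cite[Chapter~XII]{Feller}.

\begin{Lemma}\label{lem:kraft}
If all the cells of the tape are independent and uniform, then for every engine with $s$ states and every $t_0$,
\begin{equation}
\sum_{t\ge t_0}\E\bigl\{e^{W_t}W_t^{-2};\,{\cal G}_t\bigr\}\le2st_0.
\end{equation}
\end{Lemma}

\begin{proof}
Let the initial state be uniform too; this costs a factor $s$. Specify a path of length $t$ by its initial state, its sequence of jumps and idle attempts, and the initial contents of the cells adjacent to the positions visited. Reversing the path, and moving the origin to its final position, is an involution. It preserves the number of cells specified and the probabilities of the idle attempts. By \eqref{eq:ldb}, it multiplies the probability of the path by $e^{W_t}$. The reversed path has performed the work $W_{t-i}-W_t$ after $i$ steps. Consequently,
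\[
\E\{e^{W_t}W_t^{-2};\,{\cal G}_t\}=\E\{W_t^{-2};\,{\cal G}'_t\},\qquad{\cal G}'_t=\{W_t\le W_i-1\text{ for all }0\le i\le t-t_0\}.
\]
On one trajectory, list the times $t\ge t_0$ in a given residue class modulo $t_0$ at which ${\cal G}'_t$ occurs. At the $j$--th of them, $W_t\le-j$. So the sum of $W_t^{-2}$ over all times at which ${\cal G}'_t$ occurs is at most $t_0\pi^2/6$.
\end{proof}

\subsection{The Bennett--Zurek value need not be sustainable}

Call an engine \emph{rational} if all its jump probabilities are rational. Let $K$ be the prefix Kolmogorov complexity. We use the coding theorem \cite{LVbook}: a lower semicomputable function $\mu\ge0$ on words with $\sum_y\mu(y)<\infty$ satisfies $\mu(y)=O(e^{-K(y)})$. Let $T_N$ be the number of times $t$ with $R_t=N$. Call a trajectory \emph{productive} if $R_t\to\infty$ and $\liminf_tW_t/R_t>0$.

\begin{Theorem}[Unlimited time]\label{thm:zero}\
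\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every rational engine and every $x$, almost every productive trajectory satisfies
\begin{equation}\label{eq:levin}
\liminf_{t\to\infty}\frac{W_t}{R_t}\le\ln\alpha-\limsup_{N\to\infty}\frac{K(x^N)+\ln T_N}N.
\end{equation}
\item There is a computable sequence $x$, so that $K(x^N)=O(\ln N)$, on which every rational engine is productive with probability zero.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Fix $t_0$, and let $V_N$ be the sum of $e^{W_t}W_t^{-2}$ over the times $t\ge t_0$ at which ${\cal G}_t$ occurs and $R_t=N$. Its expectation depends on $x$ only through $y=x^{N+1}$. Define $\mu(y)=\alpha^{-(N+1)}\E V_N$. By Lemma~\ref{lem:kraft}, $\sum_y\mu(y)\le2st_0$, where the sum is over words of all lengths. Each time $t$ contributes a computable amount to $\mu(y)$; note that $W_i\ge1$ is decidable, because $e^{W_i}$ is rational and $e$ is not. Hence $\mu$ is lower semicomputable. By Markov's inequality, the Borel--Cantelli lemma and the coding theorem, a.s.\ for all large $N$,
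\begin{equation}
V_N\le N^2\alpha^{N+1}\mu(x^{N+1})=O\bigl(N^2\alpha^Ne^{-K(x^N)}\bigr).
\end{equation}
This holds a.s.\ for every $t_0$. On a productive trajectory, there is a $t_0$ for which all the events ${\cal G}_t$ occur. Then, for every $0<w<\liminf_tW_t/R_t$, we have $V_N\ge T_Ne^{wN}$ for all large $N$. Comparing the two bounds proves \eqref{eq:levin}.

(b) Enumerate the pairs (rational engine, $t_0$) by $j=1,2,\ldots$. For pair $j$, define $V'_N$ like $V_N$, but only with times $t\le\alpha^{2N}$, and let $\mu_j(x^{N+1})=\alpha^{-(N+1)}\E V'_N/(2st_0)$. The sums are now finite, so $\mu^*=\sum_j2^{-j}\mu_j$ is computable to any precision, and $\sum_y\mu^*(y)\le1$.

Let $N_i=i!$ and $x_1=0$. Given $x^{N_{i-1}}$, at least one of its $\alpha^{N_i-N_{i-1}}$ extensions to length $N_i$ has $\mu^*\le\alpha^{N_{i-1}-N_i}$. So a search finds an extension $x^{N_i}$ with $\mu^*(x^{N_i})<2\alpha^{N_{i-1}-N_i}$. This defines a computable $x$. For each pair $j$ and $N=N_i-1$, we have $\E V'_N=O(\alpha^{N_{i-1}})$. Hence, a.s., $V'_N\le e^{o(N)}$ along these $N$.

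On almost every productive trajectory, part (a) gives $T_N\le\alpha^N$ for large $N$. So, for large $N$, the head first reaches position $N$ between the times $t_0$ and $\alpha^{2N}$. With $t_0$ and $w$ as in the proof of (a), $V'_N\ge e^{wN}$ for all large $N$. This contradicts the previous paragraph, so the productive trajectories have probability zero.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{A jump at zero speed.} For the sequences of Theorem~\ref{thm:sharp}(a), the capacity is at most $\epsilon$ at every positive speed, while at least $\ln\alpha-\epsilon$ is sustained at a speed that tends to zero arbitrarily slowly. The work--speed curve of an individual sequence can therefore be discontinuous at $v=0$. This jump is the entire thermodynamic benefit of using the tape as a memory.

\paragraph{Random tapes.} If $x$ is drawn from a stationary ergodic source with entropy rate $h$, then $\bar H(x)=h$ a.s., by the ergodic theorem. Theorem~\ref{thm:cap} then gives the exact finite--speed correction to the bound $\ln\alpha-h$. A single Brownian head approaches this bound as $v\to0$, whereas single clocked one--cell ratchets fall short of it even for biased memoryless bits \cite{BMC17}.

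\paragraph{Scope.} All the results concern one head on one tape, moving by one cell per jump. The proof of the converse does not cover machines whose control is shared by distant heads. Theorem~\ref{thm:cap} is a supremum over all finite numbers of states. Theorem~\ref{thm:zero} concerns sustained work, and says nothing about work that is available only at selected times or on average.

\paragraph{Open problems.} What is the exact capacity of rational engines with unlimited time? By Theorems~\ref{thm:sharp} and~\ref{thm:zero}, a resource--bounded complexity is a natural candidate. Is the exponent $1/3$ in Theorem~\ref{thm:lz} optimal? What replaces $N\ln^2N$ for tapes of higher dimension?

\appendix
\numberwithin{Lemma}{section}

\section{Empirical Entropies}\label{app:ent}

\begin{proof}[Proof of \eqref{eq:ziv}]
We follow \cite[Section~13.5]{CT06}. Let $Q(a|u)$, $u\in\X^{\ell-1}$, be the conditional distribution induced by $\hat P_\ell[x^N]$. Coding each symbol given its $\ell-1$ cyclic predecessors takes $N[\hat H_\ell(x^N)-\hat H_{\ell-1}(x^N)]\le N\hat h_\ell(x^N)$ nats. The first $c'=c(x^N)-1$ phrases are distinct. Let $c_{j,u}$ of them have length $j$ and be preceded by $u$. Their conditional probabilities sum to at most one, so by Jensen's inequality they take at least $c_{j,u}\ln c_{j,u}$ nats. The empirical entropy of the pairs $(j,u)$ is at most $\ln(eN/c')+\ell\ln\alpha$, since the mean length is at most $N/c'$. Thus
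\[
N\hat h_\ell(x^N)\ge\sum_{j,u}c_{j,u}\ln c_{j,u}\ge c'\ln c'-c'\ln\frac{eN}{c'}-c'\ell\ln\alpha .
\]
Now use $c'=O(N/\ln N)$.
\end{proof}

\begin{Lemma}\label{lem:left}
For the tape of Section~\ref{sec:model}, a.s.\ for all large $t$ and all $L$ that satisfy \eqref{eq:L},
\[
|I|\bigl[\ln\alpha-\hat h_{2L}(Y_0)\bigr]\le R_t\bigl[\ln\alpha-\hat h_{2L}(x^{R_t})\bigr]+O(t^{1/4}\ln t).
\]
\end{Lemma}

\begin{proof}
Let $\ell=2L$. For a list of $n$ words in $\X^\ell$, with multiplicities $n_y$ and empirical distribution $\hat P$, let
\[
\Delta=n\bigl[\ell\ln\alpha-H(\hat P)\bigr]=n\ell\ln\alpha-n\ln n+\sum_yn_y\ln n_y .
\]
Then $0\le\Delta\le n\ell\ln\alpha$, deleting one word increases $\Delta$ by at most $1+\ln n$, and, by the concavity of the entropy, $\Delta$ is subadditive when lists are merged. The left--hand side of the lemma is $\Delta/\ell$ for the cyclic windows of $Y_0$. Split them into three lists.

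The windows that lie within $x^{R_t}$ are its cyclic windows with fewer than $\ell$ deleted. They contribute at most the first term on the right--hand side, plus $O(\ln t)$.

The windows that lie within the left half split, by position modulo $\ell$, into $\ell$ lists of independent uniform words. For a given leftmost position of $I$, the method of types \cite[Theorem~11.2.1]{CT06} gives $\Pr\{\Delta>(t^{1/4}+5)\ln t\}\le t^{-5}$ for each such list, since $\alpha^\ell\le t^{1/4}$. There are $O(t\ln^2t)$ choices of that position, of $L$ and of the residue. By the Borel--Cantelli lemma, a.s.\ these windows eventually contribute $O(t^{1/4}\ln t)$.

The remaining $O(\ell)$ windows contribute $O(\ell)$.
\end{proof}

\section{A Birth--Death Chain}\label{app:walk}

\begin{Lemma}\label{lem:walk}
Partition $\{0,1,2,\ldots\}$ into consecutive nonempty intervals, called levels $0,1,2,\ldots$. Let level $j$ have at most $\lambda_j$ points, where $\lambda_j$ is non--decreasing and $O(j+1)$. Consider the chain that starts at $0$, steps up with probability $1/2$, and steps down with probability $0$ from $0$, $1/(2e)$ from the lowest point of any other level, and $1/2$ elsewhere. Then, a.s., it enters level $j+1$ by time $O(j\lambda_j^2)$, and for all large $j$, after entering level $j$ it never visits a level below $j-\sqrt j$.
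\end{Lemma}

\begin{proof}
The chain is reversible with the weights $\pi_i=e^j$ for $i$ in level $j$. During a first passage from $i$ to $i+1$, the expected number of visits to a point $i'\le i$ is $2\pi_{i'}/\pi_i$.

Let $\tau_j$ be the time between the first entrances to levels $j$ and $j+1$. During this time, each point of level $j-u$ is visited at most $2\lambda_je^{-u}$ times on average. Hence $\E\tau_j\le\sum_{u\ge0}2\lambda_j^2e^{-u}\le4\lambda_j^2$. From a point of level $j-u$, the expected time to reach level $j+1$ is at most $4(u+1)\lambda_j^2$. Since $\tau_j^2$ is at most twice the sum, over the steps of the passage, of the remaining time,
\[
\E\tau_j^2\le2\sum_{u\ge0}2\lambda_j^2e^{-u}\cdot4(u+1)\lambda_j^2=O(\lambda_j^4).
\]
The $\tau_j$ are independent, so Kolmogorov's strong law, with the normalization $j\lambda_j^2$, gives the first claim.

Give the edge $(i,i+1)$ the resistance $1/\pi_i$. The probability of ever going from a point to a given lower point is the ratio of their resistances to infinity. So the probability of falling from level $j$ below level $j-\sqrt j$ is at most $e^{j-\sqrt j}\sum_{u\ge0}\lambda_{j+u}e^{-j-u}=O(je^{-\sqrt j})$. This is summable, and the second claim follows.
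\end{proof}

\section{Incompressibility of the Lagged Sequences}\label{app:incomp}

\begin{Lemma}\label{lem:incomp}
The random sequence of Section~\ref{sec:seq} satisfies $\bar H(x)\ge\frac{m-2}m\ln\alpha$ a.s. If $n_i=1+\lfloor\ln i\rfloor$, then also $\liminf_N\LZ(x^N)\ge\frac{m-2}{m+1}\ln\alpha$ a.s.
\end{Lemma}

\begin{proof}
\emph{Step 1: coincidences.} Let $N$ be large, $q=O(\ln N)$ and $\ell=m(q+1)$. Say that positions $0\le a<b\le2N$ \emph{coincide} if $x_{a+1}^{a+\ell}=x_{b+1}^{b+\ell}$. The later word contains $q$ consecutive whole slots. A coincidence forces each of them to equal a certain function of the cells before it. Given the past, a data word takes any given value with probability at most $Q(0)<1$. So in all cases,
\begin{equation}\label{eq:near}
\Pr\{a,b\text{ coincide}\}\le Q(0)^q.
\end{equation}

Now suppose that $b-a\ge\ell+\ln^3N$, and that $n_i\ge q$ for the slots beyond cell $b$. Follow each of the $q$ slots back along the links $i\mapsto i-n_i$, until a fresh slot is met. The link map is injective on the slots with $g_i=0$, and none of the $q$ slots is an ancestor of another. So the $q$ fresh slots obtained are distinct. A link has length $O(\ln N)$, and each slot is fresh with probability at least $1/m$, independently. Hence all the $q$ fresh slots start beyond cell $a+\ell$, except with probability $qe^{-\Omega(\ln^2N)}\le N^{-2}$. Given such a pattern of fresh slots, the $q$ data words are independent, uniform, and independent of $x^{a+\ell}$. Therefore
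\begin{equation}\label{eq:far}
\Pr\{a,b\text{ coincide}\}\le|\D|^{-q}+N^{-2}.
\end{equation}

\emph{Step 2: empirical entropies.} Fix $q$, and let $\chi_N=\sum_y\hat P_\ell[x^N](y)^2$ be the fraction of pairs of cyclic windows that are equal. Since \eqref{eq:far} applies to all but $o(N^2)$ pairs, $\E\chi_N\le|\D|^{-q}+o(1)$. By Fatou's lemma and Markov's inequality, $\liminf_N\chi_N\le q^2|\D|^{-q}$ with probability at least $1-q^{-2}$. So a.s.\ this holds for all large $q$. Since $\hat H_\ell(x^N)\ge-\ln\chi_N$,
\[
\limsup_{N\to\infty}\hat h_\ell(x^N)\ge\frac{q\ln|\D|-2\ln q}{m(q+1)}.
\]
Letting $q\to\infty$ proves the first claim.

\emph{Step 3: LZ complexity.} Let $n_i=1+\lfloor\ln i\rfloor$, let $N$ be a power of $2$, and take $q=\lceil(1+1/m)\ln N/\ln|\D|\rceil$. Since $m\ge8$, we have $n_i\ge q$ for the slots beyond cell $\sqrt N$, if $N$ is large. By \eqref{eq:near} and \eqref{eq:far}, the expected number of coinciding pairs with $\sqrt N\le b\le2N$ is at most
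\[
O(N\ln^3N)\,Q(0)^q+O(N^2)\bigl(N^{-1-1/m}+N^{-2}\bigr)=O(N^{1-\delta})
\]
for some $\delta>0$. By Markov's inequality and the Borel--Cantelli lemma, their number is a.s.\ $o(N)$.

Parse $x^{N'}$, where $N\le N'<2N$. A phrase that starts at cell $b+1$ has length at most $b+1$, so the phrases with $b<\sqrt N$ cover $O(\sqrt N)$ cells. If any other phrase has length $\ell+j$ with $j\ge1$, then its prefixes of lengths $\ell,\ldots,\ell+j-1$ are earlier phrases. They give $j$ coinciding pairs $(a,b)$ with this $b$. Hence $N'\le\ell\,c(x^{N'})+o(N)$, and
\[
\LZ(x^{N'})\ge(1-o(1))\frac{\ln N}\ell\to\frac{\ln|\D|}{m+1}=\frac{m-2}{m+1}\ln\alpha.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS13} A.~C.~Barato and U.~Seifert, ``An autonomous and reversible Maxwell's demon,'' \emph{EPL} 101, 60001, 2013.
\bibitem{BS14} A.~C.~Barato and U.~Seifert, ``Stochastic thermodynamics with information reservoirs,'' \emph{Phys.\ Rev.\ E} 90, 042150, 2014.
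\bibitem{BW19} \"A.~Baumeler and S.~Wolf, ``The free energy of a general computation,'' arXiv:1901.10290, 2019.
\bibitem{Bennett82} C.~H.~Bennett, ``The thermodynamics of computation---a review,'' \emph{Int.\ J.\ Theor.\ Phys.} 21, 905--940, 1982.
\bibitem{BMC17} A.~B.~Boyd, D.~Mandal and J.~P.~Crutchfield, ``Leveraging environmental correlations: the thermodynamics of requisite variety,'' \emph{J.\ Stat.\ Phys.} 167, 1555--1585, 2017.
\bibitem{CH15} O.~Carton and P.~A.~Heiber, ``Normality and two--way automata,'' \emph{Inform.\ Comput.} 241, 264--276, 2015.
\bibitem{CYHS26} Y.~Chiba, Y.~Yoneta, R.~Hamazaki and A.~Shimizu, ``Second law of thermodynamics in closed quantum many--body systems,'' \emph{PRX Quantum} 7, 043023, 2026.
\bibitem{CT06} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{Crooks98} G.~E.~Crooks, ``Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems,'' \emph{J.\ Stat.\ Phys.} 90, 1481--1487, 1998.
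\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley, 1971.
\bibitem{Hartmanis68} J.~Hartmanis, ``Computational complexity of one--tape Turing machine computations,'' \emph{J.\ ACM} 15, 325--339, 1968.
\bibitem{Hennie65} F.~C.~Hennie, ``One--tape, off--line Turing machine computations,'' \emph{Inform.\ Control} 8, 553--578, 1965.
\bibitem{HU26} A.~Hokkyo and M.~Ueda, ``Work extraction from quantum many--body systems across a thermodynamic hierarchy,'' arXiv:2608.31001, 2026.
\bibitem{Holley71} R.~Holley, ``Free energy in a Markovian model of a lattice spin system,'' \emph{Commun.\ Math.\ Phys.} 23, 87--99, 1971.
\bibitem{HS77} R.~Holley and D.~W.~Stroock, ``In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state,'' \emph{Commun.\ Math.\ Phys.} 55, 37--45, 1977.
\bibitem{KW20} A.~Kolchinsky and D.~H.~Wolpert, ``Thermodynamic costs of Turing machines,'' \emph{Phys.\ Rev.\ Research} 2, 033312, 2020.
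\bibitem{LLKP22} J.~S.~Lee, S.~Lee, H.~Kwon and H.~Park, ``Speed limit for a highly irreversible process and tight finite--time Landauer's bound,'' \emph{Phys.\ Rev.\ Lett.} 129, 120603, 2022.
\bibitem{Levin84} L.~A.~Levin, ``Randomness conservation inequalities; information and independence in mathematical theories,'' \emph{Inform.\ Control} 61, 15--37, 1984.
\bibitem{LV96} M.~Li and P.~Vit\'anyi, ``Reversibility and adiabatic computation: trading time and space for energy,'' \emph{Proc.\ R.\ Soc.\ Lond.\ A} 452, 769--789, 1996.
\bibitem{LVbook} M.~Li and P.~Vit\'anyi, \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd ed., Springer, 2008.
\bibitem{MJ12} D.~Mandal and C.~Jarzynski, ``Work and information processing in a solvable model of Maxwell's demon,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA} 109, 11641--11645, 2012.
\bibitem{Merhav15} N.~Merhav, ``Sequence complexity and work extraction,'' arXiv:1503.07653, 2015.
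\bibitem{Merhav26} N.~Merhav, ``Universal work extraction from individual sequences by finite--state information engines,'' arXiv:2611.33984, 2026.
\bibitem{Norton13} J.~D.~Norton, ``Brownian computation is thermodynamically irreversible,'' \emph{Found.\ Phys.} 43, 1384--1410, 2013.
\bibitem{SCSB15} P.~Strasberg, J.~Cerrillo, G.~Schaller and T.~Brandes, ``Thermodynamics of stochastic Turing machines,'' \emph{Phys.\ Rev.\ E} 92, 042104, 2015.
\bibitem{Trakhtenbrot64} B.~A.~Trakhtenbrot, ``Turing computations with logarithmic delay'' (in Russian), \emph{Algebra i Logika} 3, 33--48, 1964.
\bibitem{ZL78} J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable--rate coding,'' \emph{IEEE Trans.\ Inform.\ Theory} 24, 530--536, 1978.
\bibitem{Zurek89} W.~H.~Zurek, ``Thermodynamic cost of computation, algorithmic complexity and the information metric,'' \emph{Nature} 341, 119--124, 1989.
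\end{thebibliography}

\end{document}
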